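# Estimating Determinant Maxima under Any Matroid Constraint: A Sharp Rounding Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the monotone non-submodular objective $\det(I+X_S)$, with $X$ positive semidefinite, under an arbitrary matroid constraint. Our main theorem is a rounding inequality. For every Lorentzian polynomial $p$ of degree $b$, every matroid of rank $b$ and every point $x$ of its base polytope, some base $B$ has coefficient
$$p_B\ \ge\ \frac{b!}{b^b}\,\inf_{z>0}\frac{p(x\circ z)}{z^x}.$$
The constant is best possible for every matroid. The proof is topological.

As a consequence, optimal *values* can be estimated in deterministic polynomial time under any matroid. Up to an arbitrarily small error, the factor is $e^d$ for D-optimal design in dimension $d$, and $1.12^b$ for $\det(I+X_S)$ when $X$ has diagonal at most one. For $\log\det(I+X_S)$ the ratio is a constant $\rho\approx0.786$. The proof does not give a polynomial-time method for finding a set that attains these estimates.

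## 1 Introduction

Guarantees for non-submodular maximization are usually expressed through parameters that measure the distance from submodularity. Nguyen and Thai [2022] gave such guarantees for partition matroids, in terms of a diminishing-return ratio $\gamma$ and a curvature. They asked whether the partition structure permits better ratios than a general matroid does.

For their video summarization objective, $\det(I+X_S)$, these parameters say little. Their bound on $1/\gamma$ is at least the product of the $b$ largest eigenvalues of $I+X$, and so is at least the optimum itself. We therefore work with the determinant directly. Given a positive semidefinite matrix $X$ indexed by a ground set $V$, and a matroid $M$ of rank $b\ge1$ on $V$, the problem is
$$\mathrm{OPT}=\max\{\det(I+X_S): S\text{ is a base of }M\}.\tag{MaxDM}$$
By rescaling $X$, it captures D-optimal design and subdeterminant maximization as limits.

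For subdeterminants, Nikolov [2015] obtained the factor $e^{b+o(b)}$ under a cardinality constraint. Nikolov and Singh [2016] estimated the optimal value with the same base $e$ under a partition matroid. Their analysis samples from a distribution with a real stable generating polynomial, and some matroids are not the support of any such distribution [Brändén, 2007]. The published factors for general matroids are exponentially larger.

This raises two questions. (1) Does the base $e$ depend on the partition structure? (2) What can replace sampling when no suitable distribution is known?

**Our Contribution.** We show that the base $e$ holds for all matroids. Theorem 1 proves the inequality in the abstract for every Lorentzian polynomial. It contains Gurvits's form of the van der Waerden inequality, and it implies Edmonds's theorem on the intersection of two base polytopes.

The proof uses the fact that each face of a matroid polytope spans the same affine space as a partition matroid. This gives a potential on each face, and the potential can only increase on passing to a smaller face. We show that certain sublevel sets have low homotopy dimension. A degree argument then carries a bound from the vertices to the whole polytope.

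Theorem 2 turns the inequality into a deterministic polynomial-time algorithm, **Estimate**, for the optimal value of MaxDM. Section 6 derives the three guarantees in the abstract. All three concern the value of the optimum, as does the result of Nikolov and Singh.

## 2 Related Work

**Determinant maximization.** Anari and Oveis Gharan [2017] and Straszak and Vishnoi [2017] extended the Nikolov–Singh relaxation to constraints described by stable polynomials. General matroids were treated by Anari, Oveis Gharan and Vinzant [2018] and by Madan et al. [2020]. Sun and Vondrák [2026] and Bansal and Xu [2026] find singly exponential approximations under partition matroids.

For D-optimal design under a general matroid, the best published factor we know is $e^{2d}$ [arXiv:2612.36209]. That algorithm is randomized and also returns a set. Some factor $c^d$ with $c>1$ is NP-hard to achieve [Di Summa et al., 2015], and Nikolov [2015] conjectured that his factor is essentially optimal.

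The function $\log\det(I+X_S)$ is monotone submodular, so the ratio $1-1/e$ is achievable under any matroid [Calinescu et al., 2011]. Ohsaka [2022] ruled out an approximation scheme unless P = NP.

**Capacity inequalities.** Gurvits [2009] proved Theorem 1 for the matroid whose only base is $V$. Our Lemma 1 is a version of his log-concavity argument. The saddle-point relaxations used here follow Nikolov and Singh, and Anari and Oveis Gharan. The new steps are Lemma 2 and its use in the proof of Theorem 1.

**Topology and matroids.** Kalai and Meshulam [2005] and Aharoni and Berger [2006] used vanishing homology to prove combinatorial existence theorems for matroids. Our argument is in that spirit. It works with sublevel sets of an entropic potential over the faces of the base polytope.

## 3 Definitions and Notations

For vectors indexed by $V$, let $x\circ z$ be the coordinatewise product, $z^x=\prod_jz_j^{x_j}$, and $x(W)=\sum_{j\in W}x_j$. We write $\mathbf 1_S$ for an indicator vector, $\mathbf 1_j$ for a unit vector, and $x|_W=x\circ\mathbf 1_W$. The set of probability vectors supported in $W$ is $\Delta(W)$.

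For nonnegative $m,u$ with the same support, let
$$D(m\|u)=\sum_{j:\,m_j>0}m_j\log\frac{m_j}{u_j}.$$
This is jointly convex by the log-sum inequality. Logarithms are natural.

For a homogeneous polynomial $p$ of degree $b$, let $p_B$ be the coefficient of $\prod_{j\in B}z_j$. Define the symmetric multilinear form
$$\langle u_1,\dots,u_b\rangle=\partial_{u_1}\cdots\partial_{u_b}p .$$
Then $\langle u,\dots,u\rangle=b!\,p(u)$. On the unit vectors of a $b$-element set $B$, the form equals $p_B$.

**Definition 1** [Brändén and Huh, 2020]. A homogeneous polynomial is *strictly Lorentzian* if every monomial of its degree has a positive coefficient, and each of its iterated partial derivatives of degree two has a nonsingular Hessian with exactly one positive eigenvalue. *Lorentzian* polynomials are the limits of these.

We use the following facts from the same paper.

- Homogeneous real stable polynomials with nonnegative coefficients are Lorentzian.
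- Basis generating polynomials of matroids are Lorentzian.
- Positive rescaling of the variables preserves the class.
- If $p$ is Lorentzian and all arguments are nonnegative, then
$$\langle u,v,u_3,\dots,u_b\rangle^2\ \ge\ \langle u,u,u_3,\dots,u_b\rangle\,\langle v,v,u_3,\dots,u_b\rangle.\tag{1}$$

**Definition 2.** The *capacity* of $p$ at $x\ge0$ is $\operatorname{cap}_x(p)=\inf_{z>0}p(x\circ z)/z^x$.

Let $P(M)$ be the convex hull of the indicator vectors of the bases. Every nonempty face $F$ of $P(M)$ is the base polytope of a matroid on $V$. The connected components of that matroid form a partition $\mathcal P_F$ of $V$, with integer ranks $b_W$, and
$$\operatorname{aff}F=\{y: y(W)=b_W\text{ for all }W\in\mathcal P_F\}.\tag{2}$$
See Feichtner and Sturmfels [2005]. Hence $\dim F=\sum_{W\in\mathcal P_F}(|W|-1)$, and $\mathcal P_{F'}$ refines $\mathcal P_F$ whenever $F'\subseteq F$.

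Homology is reduced singular homology over $\mathbb Z/2$. An open subset of $\mathbb R^N$ has zero homology in every degree $q\ge N$ [Hatcher, 2002, Proposition 3.29].

## 4 The Rounding Inequality

**Theorem 1.** *Let $M$ be a matroid of rank $b\ge1$ on $V$, and let $p$ be a Lorentzian polynomial of degree $b$ in variables indexed by $V$. For every $x\in P(M)$,*
$$\max_{B\text{ base of }M}p_B\ \ge\ \frac{b!}{b^b}\operatorname{cap}_x(p).$$
*For every $M$ and $x$, equality holds for $p(z)=z(V)^b/b!$.*

For the stated polynomial, $p_B=1$ for all $B$, and the AM-GM inequality gives $\operatorname{cap}_x(p)=b^b/b!$. This proves the equality statement.

For the inequality, we may assume that $p$ is strictly Lorentzian. Indeed, let $p^{(k)}\to p$ with each $p^{(k)}$ strictly Lorentzian. Then $p^{(k)}\ge(1-o(1))p$ coefficientwise, so $\operatorname{cap}_x(p^{(k)})\ge(1-o(1))\operatorname{cap}_x(p)$. For the rest of this section, the form $\langle\cdot\rangle$ is therefore positive on nonzero nonnegative vectors.

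### 4.1 A potential that decreases under mixing

A *slot* is a vector in $\Delta(V)$. For a list of $b$ slots, define
$$\Gamma(m_1,\dots,m_b)=\inf_{u_1,\dots,u_b}\Big\{\log\langle u_1,\dots,u_b\rangle+\sum_{s=1}^bD(m_s\|u_s)\Big\},\tag{3}$$
where each $u_s\ge0$ has the same support as $m_s$. The order of the slots is irrelevant.

The objective in (3) is unchanged when any $u_s$ is multiplied by a positive scalar. It is convex in the logarithms of the positive coordinates. Averaging these logarithms over permutations of equal slots shows that **equal slots may be given equal vectors $u_s$**.

**Lemma 1.** *Suppose a list contains $a\ge1$ copies of a slot $\alpha$ and $a'\ge1$ further copies of a slot $\beta$. Replace these $N=a+a'$ slots by $t_s\alpha+(1-t_s)\beta$, for $s=1,\dots,N$, where $t_s\in[0,1]$ and $\sum_st_s=a$. Then $\Gamma$ does not increase.*

*Proof.* Take any candidate in (3) for the old list that uses $u$ for the copies of $\alpha$ and $v$ for the copies of $\beta$. Keep its other vectors fixed. Let $c_k>0$ be the value of the form with $k$ copies of $u$ and $N-k$ copies of $v$.

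By (1), the sequence $c_0,\dots,c_N$ is log-concave. Rescale $u$ so that $c_{a+1}=c_a$. Then $c_k\le c_a$ for all $k$.

For the new list, use the vectors $t_su+(1-t_s)v$. By multilinearity, the value of the form is a convex combination of the $c_k$, so it is at most $c_a$. By joint convexity, the $N$ new divergence terms sum to at most $aD(\alpha\|u)+a'D(\beta\|v)$. ∎

Suppose $z\ge0$ has integer mass on each part of a partition $\mathcal P$. Let $[z]_{\mathcal P}$ be the list that contains $z(W)$ copies of $z|_W/z(W)$ for each part $W$ of positive mass. We abbreviate $[z]_{\mathcal P_F}$ to $[z]_F$.

Suppose $\mathcal P'$ refines $\mathcal P$, and $z$ has integer mass on the parts of $\mathcal P'$. Merging two parts at a time with Lemma 1 gives
$$\Gamma(\mathbf m,[z]_{\mathcal P})\le\Gamma(\mathbf m,[z]_{\mathcal P'}),\tag{4}$$
where $\mathbf m$ is any list of $b-z(V)$ further slots.

Directly from (3), for a base $B$ and for $x\in P(M)$,
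$$\Gamma\big((\mathbf 1_j)_{j\in B}\big)=\log p_B,\qquad \Gamma\big([x]_{\{V\}}\big)=\log\Big(\frac{b!}{b^b}\operatorname{cap}_x(p)\Big).\tag{5}$$
For the second identity, take every $u_s$ equal to $x\circ z$.

### 4.2 Sublevel sets with one free slot

Fix an element $i\in V$ and a real number $c$. Call a face $F$ *active* if $y_i$ is not constant on $F$. For an active face, let $C$ be the part of $\mathcal P_F$ that contains $i$. Then $|C|\ge2$ and $b_C\ge1$.

We single out one slot of $C$ and give it all the mass of $i$. Define
$$Z_F=\{z\ge0:\ z_i=0,\ z(C)=b_C-1,\ z(W)=b_W\text{ for all other }W\in\mathcal P_F\},$$
$$K_F=\{(m,\,m+z):\ m\in\Delta(C),\ z\in Z_F,\ \Gamma(m,[z]_F)<c\}.$$
The second coordinate $y=m+z$ lies in $\operatorname{aff}F$, but need not lie in $F$. By (4),
$$K_{F'}\subseteq K_F\qquad\text{for active faces }F'\subseteq F.\tag{6}$$
Because $z_i=0$, the dimension formula after (2) gives $\dim Z_F\le\dim F-1$.

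**Lemma 2.** *For an active face $F$, the space $K_F$ has zero homology in degree $\dim F-1$.*

*Proof.* Write $Z=Z_F$. We change coordinates so that the potential becomes convex in $m$.

Call $W\setminus\{i\}$, for $W\in\mathcal P_F$, a *block* if the vectors of $Z$ have positive mass on it. The index $l$ below ranges over the elements of the blocks. For $j\in C$ and $u\in Z$, put
$$P_j(u)=\langle\mathbf 1_j,[u]_F\rangle.$$
We treat the block masses in $[u]_F$ as constants, so that $P_j$ is a polynomial in the $u_l$. It is homogeneous in each block, with degree equal to the mass of that block. Every monomial with these degrees has a positive coefficient. Hence $P_j$ and all $\partial_lP_j$ are positive on $Z$.

Minimizing (3) over its first vector, by Jensen's inequality, gives
$$\Gamma(m,[z]_F)=\inf_u\Big\{\sum_{j\in C}m_j\log P_j(u)+D(z\|u)\Big\},\tag{7}$$
where $u\in Z$ has the same support as $z$. Define
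$$\theta_l(m,u)=\sum_{j\in C}m_j\frac{\partial_lP_j(u)}{P_j(u)},\qquad \zeta_l(m,u)=u_l\,\theta_l(m,u).$$
Each $\theta_l$ is positive and continuous on $\Delta(C)\times Z$, and is linear in $m$. By Euler's identity, $\zeta(m,u)\in Z$. It has the same support as $u$.

We claim that for each $(m,z)$ there is exactly one $u\in Z$ with $\zeta(m,u)=z$, and that this $u$ attains (7).

- The objective in (7) tends to infinity if $u_l\to0$ for some $l$ with $z_l>0$. So it has a minimizer.
- It is invariant under rescaling a block, and its derivative with respect to $\log u_l$ is $\zeta_l-z_l$. So a minimizer satisfies $\zeta(m,u)=z$.
- Its Hessian in the variables $\log u_l$ is an average of covariance matrices of exponent vectors. All monomials of the given block degrees occur, so the Hessian vanishes only in directions that rescale blocks. So the critical point in $Z$ is unique.

This proves the claim. The map $(m,u)\mapsto(m,\zeta(m,u))$ is thus a continuous bijection of the compact space $\Delta(C)\times Z$, and hence a homeomorphism. In the coordinates $(m,u)$, the potential is
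$$\sum_{j\in C}m_j\log P_j(u)+\sum_lu_l\,\theta_l(m,u)\log\theta_l(m,u).\tag{8}$$
This function is continuous, and it is **convex in $m$ for each fixed $u$**.

Therefore $K_F$ is homeomorphic to a relatively open subset $Y$ of $\Delta(C)\times Z$ whose fibers over $Z$ are convex. Let $U\subseteq Z$ be the projection of $Y$, which is relatively open. Near each point of $U$, some constant choice of $m$ is a section of $Y$. A partition of unity combines these into a continuous section over $U$. Moving along the fibers retracts $Y$ onto this section, so $K_F$ is homotopy equivalent to $U$.

Finally, any cycle in $U$ can be pushed into $U\cap\operatorname{relint}Z$ by a slight contraction toward an interior point of $Z$. That set is open in an affine space of dimension at most $\dim F-1$. Hence every cycle of degree $\dim F-1$ is a boundary. ∎

### 4.3 Proof of Theorem 1

Fix $c>\max_B\log p_B$, where $B$ ranges over the bases of $M$. We prove by induction on $\dim F$ that
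$$\Gamma([y]_F)<c\qquad\text{for every face }F\text{ and every }y\in F.\tag{9}$$
Applied to $F=P(M)$, together with (4) and (5), this proves the theorem.

For vertices, (9) follows from (5). Let $F^*$ be a face of dimension $N\ge1$, and let $x\in F^*$. If $x$ lies in a proper face of $F^*$, then (9) follows from (4) and induction. So assume $x\in\operatorname{relint}F^*$.

Choose $i$ such that $y_i$ is not constant on $F^*$. Then $0<x_i<1$. It suffices to find $m$ with
$$(m,x)\in K_{F^*}.\tag{10}$$
Indeed, mixing $m$ with the other slots of its part then gives $\Gamma([x]_{F^*})\le\Gamma(m,[x-m]_{F^*})<c$.

**Step 1: the two ends are contractible.** Let $F\subseteq F^*$ be active. For $t\in\{0,1\}$, the set $F^t=F\cap\{y_i=t\}$ is a nonempty proper face of $F$. Put
$$K_F^t=\{(m,y)\in K_F:\ y\in F^t\}.$$

For $y\in F^1$, the only possible $m$ is $\mathbf 1_i$. Since $\{i\}$ is a part of $\mathcal P_{F^1}$, (4) and induction give
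$$\Gamma(\mathbf 1_i,[y-\mathbf 1_i]_F)\le\Gamma([y]_{F^1})<c.$$
So $K_F^1=\{\mathbf 1_i\}\times F^1$, which is convex.

For $y\in F^0$, let $\ell(y)=y|_C/b_C$. Again by (4) and induction,
$$\Gamma(\ell(y),[y-\ell(y)]_F)=\Gamma([y]_F)\le\Gamma([y]_{F^0})<c.$$
So $K_F^0$ contains the convex set $\{(\ell(y),y):y\in F^0\}$. If $b_C=1$, this is all of $K_F^0$.

Otherwise, take $(m,y)\in K_F^0$. The slots in $C$ are $m$ and $b_C-1$ copies of $\beta=(y|_C-m)/(b_C-1)$. Their average is $\ell(y)$. For $\tau\in[0,1]$, replacing $m$ by $(1-\tau)m+\tau\ell(y)$ replaces $\beta$ by $(1-\tau)\beta+\tau\ell(y)$. This is a mixing as in Lemma 1, so the new point stays in $K_F^0$. Thus $K_F^0$ deformation retracts onto the convex set above.

**Step 2: building a chain.** Choose $0<\eta<\min(x_i,1-x_i)$, and let
$$T=F^*\cap\{\eta\le y_i\le1-\eta\}.$$
This is an $N$-dimensional polytope with $x$ in its relative interior. Every vertex of $F^*$ has $y_i\in\{0,1\}$. So each active $F\subseteq F^*$ gives three faces of $T$, and these are all of its nonempty faces. Assign two spaces to each face $\sigma$ as follows.

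| Face $\sigma$ | Dimension | $K(\sigma)$ | $L(\sigma)$ |
|---|---|---|---|
| $F\cap\{y_i=\eta\}$ | $\dim F-1$ | $K_F^0$ | $\operatorname{aff}F\cap\{y_i\le\eta\}$ |
| $F\cap\{y_i=1-\eta\}$ | $\dim F-1$ | $K_F^1$ | $\operatorname{aff}F\cap\{y_i\ge1-\eta\}$ |
| $F\cap T$ | $\dim F$ | $K_F$ | $\operatorname{aff}F$ |

Both assignments respect inclusion of faces, the first by (6). Each $K(\sigma)$ is nonempty and has zero homology in degree $\dim\sigma-1$, by Step 1 and Lemma 2.

We construct a singular chain $\phi(\sigma)$ in $K(\sigma)$, of dimension $\dim\sigma$, in order of increasing dimension. For a vertex, choose any point of $K(\sigma)$. For a larger face, the sum of $\phi(\sigma')$ over its facets $\sigma'$ is a reduced cycle in $K(\sigma)$. Choose $\phi(\sigma)$ with this cycle as its boundary.

The result is a chain map $\phi$. In particular, $\phi(T)$ is a chain in $K_{F^*}$ with boundary $\phi(\partial T)$.

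**Step 3: the chain covers $x$.** Let $\pi(m,y)=y$, and let $\iota(\sigma)$ be the chain given by the barycentric subdivision of $\sigma$. Both $\pi\phi(\sigma)$ and $\iota(\sigma)$ lie in the convex set $L(\sigma)$.

If $\sigma\ne T$, then $x\notin L(\sigma)$. In the first two rows of the table, this holds because $\eta<x_i<1-\eta$. In the third row, $F$ is a proper face of $F^*$, so $\operatorname{aff}F$ misses the relative interior of $F^*$.

We apply the usual acyclic carrier argument. Since $L(\sigma)$ is convex, we can choose inductively, for each $\sigma\ne T$, a chain $h(\sigma)$ in $L(\sigma)$ with
$$\partial h(\sigma)=\pi\phi(\sigma)+\iota(\sigma)+h(\partial\sigma).$$
Summing over the facets of $T$ shows that $\pi\phi(\partial T)$ and $\iota(\partial T)$ are homologous in $\operatorname{aff}F^*\setminus\{x\}$.

The sphere $\partial T$ surrounds $x$, so $\iota(\partial T)$ is not a boundary in that space. Neither, therefore, is $\pi\phi(\partial T)$. But $\pi\phi(\partial T)$ is the boundary of $\pi\phi(T)$, so the chain $\pi\phi(T)$ must meet $x$. This gives (10) and completes the induction. ∎

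### How does Theorem 1 relate to classical results?

If $V$ is the only base, Theorem 1 is Gurvits's inequality.

Now let $M'$ be a second matroid, let $x\in P(M)\cap P(M')$, and let $w$ be a weight vector. Take
$$p(z)=\sum_{B\text{ base of }M'}e^{t\,w(B)}\prod_{j\in B}z_j .$$
Writing $x$ as a convex combination of bases of $M'$ and applying AM-GM gives $\operatorname{cap}_x(p)\ge x^xe^{t\,w\cdot x}$. Letting $t\to\infty$ in Theorem 1 yields a common base of weight at least $w\cdot x$. This is Edmonds's theorem that $P(M)\cap P(M')$ is integral.

## 5 The Estimate Algorithm

Write $X$ as the Gram matrix of vectors $v_j\in\mathbb R^d$, where $d=\operatorname{rank}X$. Define
$$g(z)=\det\Big(I+\sum_jz_jv_jv_j^{\mathsf T}\Big)=\det(I+\operatorname{diag}(z)X).$$
This polynomial is multiaffine, its coefficients are the principal minors of $X$, and $g(\mathbf 1_S)=\det(I+X_S)$. Put
$$\Phi(x,\lambda)=\log g(x\circ\lambda)+\sum_jx_j(\lambda_j-1-\log\lambda_j),$$
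$$R(x)=\inf_{\lambda>0}\Phi(x,\lambda),\qquad R^*=\max_{x\in P(M)}R(x).$$

> **Algorithm 1: Estimate**
>
> **Input:** $X$, an independence oracle for $M$, and $\varepsilon\in(0,1)$.
>
> 1. Evaluate $R(x)$ by minimizing $\Phi(x,\lambda)$ over $-\log(1+X_{jj})\le\log\lambda_j\le0$.
> 2. Maximize $R$ over $P(M)$, obtaining $\tilde R$ with $|\tilde R-R^*|\le\varepsilon/2$.
>
> **Return** $\tilde R-\varepsilon/2$.

For $\sigma\ge0$, let $h=h(\sigma)\ge1$ solve $h^2-h=\sigma$, and define
$$\mu(\sigma)=2\log h+\frac1h-1 .$$
This is the Shannon transform of the Marchenko–Pastur law [Verdú and Shamai, 1999], although we use only the formula.

**Theorem 2.** *Let $X$ be rational and positive semidefinite, and let $M$ be any matroid of rank $b\ge1$ given by an independence oracle. Estimate is deterministic, runs in time polynomial in the input size and $\log(1/\varepsilon)$, and returns a number in $[R^*-\varepsilon,R^*]$. If $S$ is any base and $\sigma_1,\dots,\sigma_b$ are the eigenvalues of $X_S$, then*
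$$\sum_{k=1}^b\mu(\sigma_k)\ \le\ R^*\ \le\ \log\mathrm{OPT}.$$

*Proof.* The two inequalities are Lemmas 3 and 4 below. For the running time, let $H=I+\sum_jx_j\lambda_jv_jv_j^{\mathsf T}$. Then
$$\frac{\partial\Phi}{\partial\lambda_j}=x_j\Big(v_j^{\mathsf T}H^{-1}v_j+1-\frac1{\lambda_j}\Big),\qquad 0\le v_j^{\mathsf T}H^{-1}v_j\le X_{jj}.$$
So the infimum over $\lambda$ is attained in the box of line 1.

The function $\Phi$ is convex in $\log\lambda$, because $g$ has nonnegative coefficients. It is concave in $x$, because $\log\det$ is concave, so $R$ is concave too. For $x\in[0,1]^V$ and $\lambda$ in the box, the partial derivatives of $\Phi$ in $x$ and in $\log\lambda$ are $O(1+\max_jX_{jj})$.

The greedy algorithm optimizes linear functions over $P(M)$. The ellipsoid method therefore performs both lines in polynomial time [Grötschel et al., 1988]. ∎

**Lemma 3.** *For every $x\in P(M)$, we have $R(x)\le\log\mathrm{OPT}$.*

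*Proof.* Let $q_k$ be the homogeneous part of degree $k$ of $e^{z(V)}g(z)$. For a base $B$, the coefficient of $\prod_{j\in B}z_j$ in $q_b$ is the sum of the coefficients of $g$ over the subsets of $B$. This sum is $\det(I+X_B)$.

We first check that $q_b$ is Lorentzian. The homogeneous polynomial
$$\Big(z_0+\frac{z(V)}N\Big)^N\det\Big(z_0I+\sum_jz_jv_jv_j^{\mathsf T}\Big)$$
is real stable with nonnegative coefficients. Differentiating in $z_0$ and setting $z_0=0$ preserve stability [Wagner, 2011]. So its coefficient of $z_0^{N+d-b}$ is Lorentzian. This coefficient tends to $q_b$ as $N\to\infty$.

Next fix a nonzero $z\ge0$. The polynomial $s\mapsto(1+s\,z(V)/N)^Ng(sz)$ has only real roots. Newton's inequalities, in the limit $N\to\infty$, show that the positive sequence $a_k=k!\,q_k(z)$ is log-concave.

With $t=a_{b+1}/a_b$, we thus have $a_k\le a_bt^{k-b}$ for all $k$. Taking $s=b/t$ gives
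$$e^{s\,z(V)}g(sz)=\sum_k\frac{a_ks^k}{k!}\le a_bt^{-b}e^b=\frac{b!}{b^b}\,q_b(z)\,s^be^b .$$
Put $z=x\circ\lambda$ and use $x(V)=b$. This gives
$$\frac{b!}{b^b}\,\frac{q_b(x\circ\lambda)}{\lambda^x}\ \ge\ e^{\Phi(x,s\lambda)}\ \ge\ e^{R(x)}.$$
Take the infimum over $\lambda$ and apply Theorem 1 to $q_b$. ∎

**Lemma 4.** *For every base $S$, we have $R(\mathbf 1_S)\ge\sum_k\mu(\sigma_k)$, where the $\sigma_k$ are the eigenvalues of $X_S$.*

*Proof.* Fix $\lambda>0$, and put
$$A=\sum_{j\in S}v_jv_j^{\mathsf T},\qquad H=I+\sum_{j\in S}\lambda_jv_jv_j^{\mathsf T},\qquad \tau_j=v_j^{\mathsf T}H^{-1}v_j .$$
Since $\operatorname{tr}H^{-1}+\sum_{j\in S}\lambda_j\tau_j=d$,
$$\begin{aligned}\Phi(\mathbf 1_S,\lambda)&=\log\det H+\operatorname{tr}H^{-1}-d+\sum_{j\in S}\big(\lambda_j(1+\tau_j)-1-\log\lambda_j\big)\\&\ge\log\det H+\operatorname{tr}H^{-1}-d+\sum_{j\in S}\log(1+\tau_j)\\&\ge\log\det(H+A)+\operatorname{tr}H^{-1}-d .\end{aligned}$$
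The first inequality uses $t-1\ge\log t$. The second is Hadamard's inequality for the matrix $I+(v_j^{\mathsf T}H^{-1}v_l)_{j,l\in S}$, whose determinant is $\det(H+A)/\det H$.

Now minimize the last expression over all positive definite $H$. It is at least $\log\det H+\operatorname{tr}H^{-1}-d$, which tends to infinity when an eigenvalue of $H$ tends to $0$ or $\infty$. So a minimizer exists.

At a minimizer, $(H+A)^{-1}=H^{-2}$, that is, $H^2-H=A$. The minimum is therefore the sum of $\mu$ over the eigenvalues of $A$. The matrices $A$ and $X_S$ have the same nonzero eigenvalues, and $\mu(0)=0$. ∎

## 6 Applications

Throughout this section the matroid is arbitrary, and $S$ denotes an optimal base.

**Video summarization.** Nguyen and Thai use a Gaussian kernel, whose diagonal entries equal one.

**Corollary 1.** *If $X_{jj}\le1$ for all $j$, then*
$$e^{R^*}\le\mathrm{OPT}\le\kappa^be^{R^*},\qquad\text{where }\kappa=2e^{-\mu(1)}<1.12 .$$

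*Proof.* By the proof of Theorem 2, only $\lambda\le1$ matters. Lower the weights of the elements of $S$ from $1$ to $\lambda_j$, one at a time. Each step multiplies the determinant by $(1+\lambda_j\tau)/(1+\tau)$ for some $\tau\in[0,X_{jj}]$. This factor is at least $(1+\lambda_j)/2$. Hence
$$\Phi(\mathbf 1_S,\lambda)\ge\log\mathrm{OPT}+\sum_{j\in S}\Big(\log\frac{1+\lambda_j}2+\lambda_j-1-\log\lambda_j\Big).$$
Each summand is minimized at $\lambda_j=(\sqrt5-1)/2$, where it equals $\mu(1)-\log2$. ∎

**Information gain.** Here the objective is $\log\det(I+X_S)$, with no restriction on the diagonal.

**Corollary 2.** *Let $\rho=\inf_{\sigma>0}\mu(\sigma)/\log(1+\sigma)$. Then $\rho\ge3/4>1-1/e$, and*
$$\rho\log\mathrm{OPT}\le R^*\le\log\mathrm{OPT}.$$

*Proof.* The displayed bounds follow from Theorem 2. Since $\mu'(\sigma)=h^{-2}$, we have
$$(1+\sigma)\mu'(\sigma)=1-h^{-1}+h^{-2}\ge\tfrac34 .$$
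Integrating gives $\rho\ge3/4$. ∎

Numerically, $\rho\approx0.7862$, attained near $\sigma=7.2$.

**D-optimal design and subdeterminants.**

**Corollary 3.** *For rational input, a matroid of rank $b$ given by an independence oracle, and any $\varepsilon>0$, the following optimal values can be estimated in deterministic polynomial time:*

1. *$\max_B\det\big(\sum_{j\in B}w_jw_j^{\mathsf T}\big)$ for vectors $w_j\in\mathbb Q^d$, within a factor $(1+\varepsilon)e^d$;*
2. *$\max_B\det Y_B$ for positive semidefinite $Y$, within a factor $(1+\varepsilon)e^b$.*

*Proof.* For every $\sigma\ge0$,
$$\log(1+\sigma)-\mu(\sigma)=\log(1-h^{-1}+h^{-2})+1-h^{-1}<1,$$
and the difference is zero at $\sigma=0$. So Theorem 2 gives
$$0\le\log\mathrm{OPT}-R^*\le\min(b,\operatorname{rank}X).$$

In the first problem, let $Y$ be the Gram matrix of the $w_j$. In both problems, matroid intersection decides whether the optimum is zero. A nonzero optimum is at least $2^{-L}$, where $L$ is polynomial in the input size. So for some $\eta>0$ of polynomial bit length, adding $\eta I$ inside the determinant changes the optimum by a factor of at most $1+\varepsilon/3$.

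The perturbed objectives are $\eta^d\det(I+Y_B/\eta)$ and $\eta^b\det(I+Y_B/\eta)$. Run Estimate on $X=Y/\eta$ with sufficient accuracy. ∎

**Isotropic vectors.** Theorem 1 also extends the Dvoretzky–Rogers determinant bound to all matroids with no loss in the constant.

**Corollary 4.** *Let $w_j\in\mathbb R^b$ be unit vectors. If $x\in P(M)$ and $\sum_jx_jw_jw_j^{\mathsf T}=I$, then some base $B$ satisfies $\det(w_j:j\in B)^2\ge b!/b^b$.*

*Proof.* Apply Theorem 1 to the stable polynomial $p(z)=\det(\sum_jz_jw_jw_j^{\mathsf T})$. The function $\log(p(x\circ z)/z^x)$ is convex in $\log z$. At $z=\mathbf 1_V$, both its value and its gradient are zero. Hence $\operatorname{cap}_x(p)=1$. ∎

## 7 Discussion

The rounding constant $b!/b^b$ does not depend on the partition structure. It holds for every matroid, and over Lorentzian polynomials it cannot be improved for any matroid. For the optimal values of D-optimal design and subdeterminant maximization, general matroids therefore admit the same base $e$ as a cardinality constraint. This sharpness concerns the inequality: no matching computational lower bound is proved here.

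The main limitation is that Theorem 1 only proves that a good base exists. Its proof builds chains over exponentially many faces, and we do not know how to find the base in polynomial time. In particular, we do not improve the $e^{2d}$ guarantee for algorithms that must return a set.

One possible route is to ask whether, for determinantal $p$, the bound of Theorem 1 already holds for the *average* of $p_B$ under the maximum-entropy distribution on bases with marginals $x$. If it does, the counting algorithm of Chen and Liu [2026] would be a natural tool for finding the base.
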